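# THE OPTIMAL RECOURSE OF CONTRIBUTION BOUNDING FOR NODE-PRIVATE LEARNING ON HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how stable contribution bounding can be when each example is attributed to at most $r\ge3$ users. Suppose that each user has at most $\Delta$ examples and that a selector must retain a constant fraction of the optimum at cap $k$. The least possible expected change in the selection under a user deletion is
$$k\,(\Delta/k)^{\frac{r-2}{2r-2}+o(1)}.$$
This is also the optimal factor by which structure-only selection multiplies the privacy parameter of an example-private learner. The lower bound holds for all randomized selectors, including those that exceed the cap. The matching selector runs in polynomial time, retains at least the full fractional optimum in expectation, and preserves pure privacy. For three-user examples and datasets of size $N$, it lowers the known factor from about $N^{1/2}$ to $N^{1/4+o(1)}$. We also find a sharp threshold on random structures with power-law degrees. Up to the exponent $2-1/(r-1)$, no selector trades retention against stability better than uniform subsampling. Above it, our selector is better by a power of $\Delta$.

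## 1 INTRODUCTION

A training example often concerns several people, such as the members of a conversation or the authors of a document. Node-level privacy hides one person together with every example that concerns them. A convenient way to pursue this guarantee is to select examples using only their attribution and then pass them to an existing example-private learner. Ganesh et al. (2025) developed this pipeline for public attribution structures. There, a cap of $k$ examples per user costs a factor $O(k)$ in privacy.

When the structure is private, the selection itself must be stable. Anonymous (2027) showed that the privacy factor of a deterministic selector is its *recourse*, the number of selections that change when a user leaves. They proved that exact optimization has linear recourse, and they gave a randomized constant-factor approximation with recourse $\tilde O(r\sqrt{Nk})$ on datasets of at most $N$ examples. Their lower bounds do not constrain general approximate selectors. This leaves two questions. How much recourse is unavoidable? And on which structures can any selector improve on training with all the data?

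**Our contributions.** We answer the first question in terms of the maximum degree, and the second for power-law structures. Throughout, $r\ge3$ and
$$\theta=\frac{r-2}{2r-2},\qquad \tau_r=2-\frac1{r-1}.$$

1. **Instability of every approximate selector.** Retaining an $\alpha$ fraction of the optimum requires recourse $\Omega_r(\alpha k(\Delta/k)^\theta)$. The proof identifies a family of degree distributions on which uniform subsampling is asymptotically optimal, including the constant (Section 3).

2. **A selector with the same exponent.** For every $\zeta>0$, we retain at least the fractional optimum with recourse $O_{r,\zeta}(k(\Delta/k)^{\theta+\zeta})$. Only the degree of the deleted user enters the bound. The cap can be enforced exactly at a constant loss in retention (Section 4).

3. **The optimal privacy factor.** The best privacy factor of a randomized selector equals the best expected recourse, so both have exponent $\theta$. Since $\theta<1/2$, this improves the square-root dependence on $N$ for every fixed $r\ge3$ (Section 5.1).

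4. **A threshold for the usefulness of selection.** On power-law structures with exponent $\tau\ge1$, selection can reduce the privacy factor per retained example, for large $\Delta$, exactly when $\tau>\tau_r$ (Section 5.2).

## 2 PRELIMINARIES

We define selectors and their recourse first, and then the privacy guarantee that recourse controls.

**Notation.** A *structure* is a finite multihypergraph $H=(V,E)$ of named users and examples, with $1\le|e|\le r$. The structure $H-v$ results from deleting $v$ and all examples containing $v$. The class $\mathcal H_{r,\Delta}$ consists of the structures of maximum degree at most $\Delta$. We write $\mathrm e$ for the base of the natural logarithm.

**Contribution bounding.** For an integer cap $k\ge1$, let $\mathrm{OPT}_{\rm IP}$ be the maximum of $\sum_e y_e$ over $y\in\{0,1\}^E$ subject to $\sum_{e\ni v}y_e\le k$ for all $v$. Let $\mathrm{OPT}_{\rm LP}$ be the maximum over $y\in[0,1]^E$. At $k=1$, the integral optimum is the matching number $\nu(H)$.

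A *selector* maps $H$ to a random set $S(H)\subseteq E$. Its *weights* are $y_e(H)=\Pr[e\in S(H)]$, extended by zero to absent examples. It has *retention* $\alpha$ if $\mathbb E|S(H)|\ge\alpha\,\mathrm{OPT}_{\rm IP}(H)$ on every input. The cap sets the benchmark, and a selector need not obey it unless we say so.

**Definition 1 (Recourse).** *A selector has recourse at most $t$ on a class if $\|y(H)-y(H-v)\|_1\le t$ for every $H$ in the class and every user $v$.*

Every coupling satisfies $\mathbb E|S(H)\triangle S(H-v)|\ge\|y(H)-y(H-v)\|_1$. Independent sampling with shared uniforms attains equality. Our lower bounds therefore apply to deterministic recourse and to expected recourse under any coupling. With an additive loss of one, they also apply to recourse bounds that fail with probability at most $1/N$.

**Privacy.** Each example carries a content from a set with at least two values. A learner is $(\varepsilon_0,\delta_0)$-*example-DP* if it is differentially private under insertion or deletion of one content. The pipeline runs the learner on the selected contents and releases only its output. It is $(\varepsilon,\delta)$-*node-DP* if it is differentially private between $H$ and $H-v$ whenever surviving examples keep their contents.

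**Definition 2 (Privacy factor).** *For a selector and an input class, let $\varepsilon(\varepsilon_0)$ be the least $\varepsilon$ for which the pipeline is $(\varepsilon,0)$-node-DP with every $(\varepsilon_0,0)$-example-DP learner. The privacy factor is $\limsup_{\varepsilon_0\downarrow0}\varepsilon(\varepsilon_0)/\varepsilon_0$.*

**Related work.** The closest work is Anonymous (2027), from which we take the problem and a rounding step. For graphs, Jain et al. (2024) combine a conditionally stable projection with a private test. Aden-Ali et al. (2026) give a randomized graph projection that spends its own privacy budget, and Bobocea & Smith (2026) train on graphs using selections that depend on the gradients. The last two papers leave hypergraphs open. Appendix A discusses sensitivity bounds and the origins of our techniques.

## 3 INSTABILITY OF APPROXIMATE CONTRIBUTION BOUNDING

Keeping each example with probability $t/\Delta\le1$ has recourse at most $t$. One would hope to do better by favoring examples whose users have low degree. We show that this fails when the degree distribution is sufficiently heavy-tailed.

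**Random structures.** Let $\mu$ be a positive probability distribution on $[\Delta]=\{1,\dots,\Delta\}$, and let $Q(d)=\sum_{i\le d}\mu(i)$. Draw $U_0,\dots,U_\Delta$ independently and uniformly from $\{1,\dots,\lfloor\sqrt n\rfloor\}$, and set
$$n_0=U_0,\qquad n_d=\lfloor rn\mu(d)/d\rfloor+U_d\quad(d\in[\Delta]).$$
Create $n_d$ users with $d$ *stubs* each. Group the stubs uniformly at random into *blocks* of size $r$, leaving fewer than $r$ unused. Each block becomes an example attributed to the owners of its stubs. Name the users and examples by uniform injections into sufficiently large finite sets that are fixed in advance.

The resulting structure $H_n(\mu)$ lies in $\mathcal H_{r,\Delta}$ and has $n+O(\sqrt n)$ examples. The random counts prevent a selector from recognizing a deletion by counting users.

**Theorem 1 (Optimality of uniform subsampling).** *Suppose that*
$$Q(d-1)\le(r-1)(d-1)\mu(d)\qquad(2\le d\le\Delta).\tag{1}$$
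*For each $n$, take any selector with recourse at most $t$ on the support of $H_n(\mu)$. Then*
$$\limsup_{n\to\infty}\frac{\mathbb E|S(H_n(\mu))|}{n}\le\frac t\Delta .$$

The proof follows a walk away from a random example. Summation by parts expresses the example's mean weight through two effects: deleting a user of degree $\Delta$, and lowering a user's degree by one. A degree is lowered by deleting a neighbor, so the second effect has the same form one step further along the walk. Condition (1) says that the branching of the walk pays for each such step. All of the mean weight is eventually charged to deletions of maximum-degree users. Appendices B.1 and B.2 give the proof.

Let $\mu_\tau(d)\propto d^{1-\tau}$ on $[\Delta]$, so that the number of users of degree $d$ is asymptotically proportional to $d^{-\tau}$. These structures can satisfy (1) and still have large matchings among their low-degree users.

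**Lemma 2 (Power-law structures).**

*(i) If $1\le\tau\le\tau_r$, then $\mu_\tau$ satisfies (1).*

*(ii) If $0<a\le1$ and $\tau\ge2-a$, then*
$$\liminf_{n\to\infty}\frac{\mathbb E\,\nu(H_n(\mu_\tau))}{n}\ge\frac{a^r}{2r+1}\,\Delta^{-ar/(1+a(r-1))}.$$

At $\tau=\tau_r$, the matching contains an $\Omega_r(\Delta^{\theta-1})$ fraction of the examples. Comparing this fraction with $t/\Delta$ gives the lower bound (Appendix B.3).

**Theorem 3 (Lower bound on recourse).** *There is $c_r>0$ such that, for all $1\le k\le\Delta$ and $\alpha\in(0,1]$, every selector with retention $\alpha$ and recourse at most $t$ on $\mathcal H_{r,\Delta}$ satisfies*
$$t\ge c_r\,\alpha\,k\,(\Delta/k)^\theta .$$
*This remains true if a different selector, with the same $\alpha$ and $t$, is used for each public size bound $N$.*

## 4 DAMPED LEVELS ATTAIN THE EXPONENT

We now construct the selector. Each user receives a *level* $p_v\ge0$, and the weight of an example decays exponentially in the highest level among its users. Faster decay keeps the levels small. However, a change in one user's level alters the loads of up to $r-1$ other users in each example, so fast decay can amplify a perturbation. We design the level equations to prevent this amplification.

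**Level equations.** Fix $0<\zeta\le2/r$ and set
$$\gamma=(1-\zeta)\frac r{r-2},\qquad\Lambda=1+\gamma,\qquad L=\frac{5r^2}{\zeta},\qquad B=\mathrm e^{5L},\qquad K=2rBk .$$
Then $1\le\gamma\le3$ and $\theta\le1/\Lambda\le\theta+\zeta$. For an example $e$ and $v\in e$, define
$$m_e(p)=\mathbb E\max_{w\in e}(p_w+\xi_w),\qquad s_{e,v}=\frac{\partial m_e}{\partial p_v},\qquad \omega_{e,v}=\frac2{r^2}+\frac{r-2}{r}\,s_{e,v},$$
where the $\xi_w$ are independent and uniform on $[0,L]$. The *charge* of $e$ to $v$ is
$$\psi_{e,v}(p)=\frac{\omega_{e,v}\,\mathrm e^{-\gamma m_e}}{\mathrm e^{p_v}+\mathrm e^{m_e-3L}}.\tag{2}$$

**Algorithm 1** Selection by damped levels

Require: structure $H=(V,E)$, cap $k$, parameter $\zeta$

1. Find the unique $p\in\mathbb R^V$ with $K(1-\mathrm e^{-p_v})=\sum_{e\ni v}\psi_{e,v}(p)$ for all $v$.
2. Set $u_e=\exp(-\Lambda\max_{v\in e}p_v)$ and $y_e=\min\{1,\mathrm e^\Lambda u_e\}$.
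3. Return each example $e$ independently with probability $y_e$.

### 4.1 Retention and stability

**Theorem 4 (Stable selection without loss of retention).** *Let $A=\exp(100r^2/\zeta)$. Algorithm 1 is well defined on every structure and has the following properties.*

*(i) $\sum_ey_e\ge\mathrm{OPT}_{\rm LP}$. Moreover, $y_e=1$ if every user of $e$ has degree at most $k$.*

*(ii) $\sum_{e\ni v}y_e\le Ak$ for every user $v$.*

*(iii) $\|y(H)-y(H-v)\|_1\le Ak\max\{1,\deg_H(v)/k\}^{\theta+\zeta}$ for every user $v$.*

The algorithm uses neither a size bound nor a degree bound. Its stability comes from one inequality for a single example.

**Lemma 5 (Damping).** *For every example $e$, every $w\in e$, and every $p$,*
$$-\mathrm e^{p_w}\,\partial_w\psi_{e,w}\ \ge\sum_{v\in e\setminus\{w\}}\mathrm e^{p_v}\,|\partial_w\psi_{e,v}| .$$

To see the origin of the exponent, consider $r$ equal levels and ignore the small variation of $\omega$. Raising one level lowers that user's charge at relative rate about $1+\gamma/r$. It lowers each of the other $r-1$ charges at rate about $\gamma/r$. The first effect dominates when $\gamma<r/(r-2)$, which means $1/\Lambda>\theta$. The coefficients $\omega_{e,v}$ preserve this domination when the levels differ.

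We prove (iii) by removing the user's examples continuously and integrating the response of the levels. Appendix C contains the proofs. It also shows how to compute the weights with polynomially many arithmetic operations.

### 4.2 Enforcing the cap

Privacy does not require the selected set to obey the cap. When the cap is wanted for other reasons, we scale the weights and apply the priority truncation of Anonymous (2027).

**Corollary 6 (Feasible selection).** *There is a selector that always obeys the cap $k$, satisfies $\mathbb E|S|\ge\mathrm{OPT}_{\rm LP}/(4rA)$, and admits couplings with*
$$\mathbb E|S(H)\triangle S(H-v)|\le k\max\{1,\deg_H(v)/k\}^{\theta+\zeta}.$$

For $k=1$, Theorem 3 and Corollary 6 show that $\theta$ is the infimum of the exponents achievable for the vertex sensitivity of constant-factor hypergraph matching.

## 5 FROM RECOURSE TO NODE-LEVEL PRIVACY

### 5.1 The optimal privacy factor

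Independent sampling converts stability of the weights directly into privacy. No coupling failure probability is needed.

**Theorem 7 (Recourse and privacy for randomized selectors).**

*(i) Suppose that a selector samples examples independently and has recourse at most $t$. With an $(\varepsilon_0,\delta_0)$-example-DP learner, the pipeline is $(\varepsilon,\delta)$-node-DP for*
$$\varepsilon=t(\mathrm e^{\varepsilon_0}-1),\qquad\delta=t\,\mathrm e^{\varepsilon}\delta_0 .$$

*(ii) Every selector with privacy factor at most $t$ has recourse at most $t$.*

Combining this with the preceding sections gives the main result (Appendix D).

**Theorem 8 (Optimal recourse and privacy factor).** *Fix $r\ge3$, $\alpha\in(0,1]$, and $1\le k\le\Delta$. Among selectors with retention $\alpha$ on $\mathcal H_{r,\Delta}$, the infimum of the recourse equals the infimum of the privacy factor. This value $t^\star$ satisfies*
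$$c_r\,\alpha\,k\Big(\frac\Delta k\Big)^{\frac{r-2}{2r-2}}\ \le\ t^\star\ \le\ k\Big(\frac\Delta k\Big)^{\frac{r-2}{2r-2}}\exp\Big(O_r\big(1+\sqrt{\log(\Delta/k)}\big)\Big).$$

With only a public size bound $N\ge k$, we may take $\Delta=N$. The factor is then $k(N/k)^{\theta+o(1)}$, compared with $\tilde O(rk(N/k)^{1/2})$ for quadratic regularization.

**Remark 1 (Scope of the lower bound).** The worst-case Euclidean sensitivity of $\sum_ey_eg_e$ over vectors with $\|g_e\|_2\le1$ is exactly the recourse of $y$. Theorem 3 therefore also constrains noisy gradient methods that use structure-only weights and calibrate to this sensitivity, at any $(\varepsilon,\delta)$. It does not cover selectors that spend a separate additive privacy budget, or methods that reselect examples according to their gradients.

### 5.2 Comparison with direct learning

In the risk bounds of Anonymous (2027), the privacy term is proportional to the privacy factor divided by the number of training examples. For direct learning on $n$ examples, this ratio is $\Delta/n$. We accordingly define the *gain* of a selector with privacy factor $t>0$ on $\mathcal H_{r,\Delta}$ as
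$$\mathrm{gain}_n=\frac{\Delta/n}{t/\mathbb E|S(H_n(\mu_\tau))|}.$$

**Theorem 9 (Threshold for power-law structures).**

*(i) If $1\le\tau\le2-1/(r-1)$, then every selector has $\limsup_n\mathrm{gain}_n\le1$, for every $\Delta$.*

*(ii) If $\tau>2-1/(r-1)$, there are $c,c',\zeta>0$, depending only on $r$ and $\tau$, such that Algorithm 1 with $k=1$ has $\liminf_n\mathrm{gain}_n\ge c'\Delta^c$, for every $\Delta$.*

For three-user examples, the threshold is $\tau=3/2$. Part (i) applies even to a selector designed with full knowledge of the degree distribution.

## 6 CONCLUSION

For every $r\ge3$, the optimal recourse of contribution bounding grows with exponent $(r-2)/(2r-2)$ in $\Delta/k$. Power-law structures at a critical exponent force this growth, and damped level equations attain it.

Some questions remain. Our bounds differ by a subpolynomial factor, and the constant $A$ is too large for direct practical use. The hard structures also have $N$ much larger than $\Delta$. We therefore improve the upper bound in terms of $N$ alone, but do not show that the dependence on $N$ is optimal.

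## GUIDE TO THE APPENDIX

- **Appendix A:** related work and sources of techniques.
- **Appendix B:** the lower bounds of Section 3.
- **Appendix C:** the selector of Section 4.
- **Appendix D:** the privacy and threshold results of Section 5.

## A RELATED WORK

**Sensitivity of optimization.** Yoshida & Zhou (2021) study matching in graphs under edge and vertex deletions. In hypergraphs, deleting a single *example* is easy to handle. Random greedy matching changes $O(1)$ examples in expectation, by the analysis of Censor-Hillel et al. (2016) applied to the intersection graph. Theorem 3 separates user deletion from example deletion by a power of $\Delta$.

Polynomial sensitivity lower bounds for other approximation problems come from probabilistically checkable proofs and locally testable codes (Fleming & Yoshida, 2024; Fleming et al., 2026; Yoshida & Zhang, 2026). Our argument uses neither, and it applies to fractional solutions.

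**Techniques for the lower bound.** The random structures are a variant of the configuration model (Bollobás, 1980). Hiding a large matching among more numerous edges at high-degree vertices is a theme of the distributed lower bounds of Kuhn et al. (2016). Integration by parts against a prior is familiar from fingerprinting arguments (Dwork et al., 2015). We iterate a discrete form of it along a walk.

**Techniques for the upper bound.** Multiplicative vertex variables originate in matrix scaling (Sinkhorn, 1964), and Kumabe & Yoshida (2023) use entropy regularization for stable matching. Smoothing a maximum by random perturbation is standard (Abernethy et al., 2014). Anonymous (2027) integrates a linear response along a deletion path, assuming a bound on the response norm. The charges (2) are designed to give a suitable response bound on every structure.

Theorem 7(i) is a form of amplification by sampling (Kasiviswanathan et al., 2011). Part (ii) uses the Laplace test of Anonymous (2027).

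## B PROOFS FOR INSTABILITY

In this appendix, $r$, $\Delta$, $\mu$, and all exploration depths are fixed while $n\to\infty$. Write $H_n=H_n(\mu)$. The *type* of a user is its number of stubs. The total number of stubs is $\sigma=rn+O(\sqrt n)$, and $dn_d/\sigma\to\mu(d)$ uniformly over the possible counts.

### B.1 Local structure of the random input

We first average the selector's weights over all injective namings. This preserves the expected number of examples retained from $H_n$. It also preserves the recourse bound, because a uniform naming of $H$ restricts to a uniform naming of $H-v$. We may thus assume that $y_e(H)$ depends only on the isomorphism class of $(H,e)$. Total variation distances below are between laws of such classes.

An *exploration* chooses a uniform stub and reveals its block $e_0$, called the *root*, together with the owners and their types. It then reveals the blocks of boundedly many further stubs of revealed users. Each stub is chosen using only the revealed information and independent coins. The exploration is *regular* if every requested block exists and the stubs newly found in these blocks belong to distinct, previously unseen users.

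The outcome is a *pattern*: a set of users with stubs, some grouped into blocks and the rest *free*. For a pattern $P$, define a random rooted structure $C_n(P)$ as follows. Draw fresh counts $n_d$, add $n_d$ users of each type $d$ to $P$, and group all free stubs at random as in Section 3.

**Lemma 10 (Local description).**

*(a) An exploration is regular with probability $1-o(1)$. The types of its new users converge to independent draws from $\mu$.*

*(b) Conditional on a fixed regular outcome $P$, the law of $(H_n,e_0)$ is within $o(1)$ of $C_n(P)$.*

*(c) If $P'$ results from $P$ by discarding users that lie in no block of $P$, then $C_n(P)$ and $C_n(P')$ are within $o(1)$.*

*Proof.* Given the counts and the blocks revealed so far, the remaining stubs are still grouped uniformly. A requested stub is unused with probability $O(1/n)$. Otherwise, its partners are a uniform set of $r-1$ remaining stubs. Only boundedly many stubs belong to revealed users, and $dn_d/\sigma\to\mu(d)$. This proves (a), uniformly over the counts.

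Translating the count vector by a fixed integer vector changes its law by $O(n^{-1/2})$ in total variation. Discarding the users in (c) has exactly the effect of such a translation, which proves (c).

For (b), the probability of outcome $P$ given the counts converges uniformly to a positive constant. Conditioning on $P$ therefore changes the law of the counts by $o(1)$. The counts of users outside $P$ are a fixed translate of the total counts, and the free stubs are grouped uniformly. ∎

### B.2 Proof of Theorem 1

**The walk.** Let $v_0$ own the initial uniform stub, whose block is $e_0$. Having reached $v_i$ through one of its stubs, choose a different stub of $v_i$ uniformly and let $e_{i+1}$ be its block. Choose one of the other $r-1$ stubs of that block uniformly and let $v_{i+1}$ be its owner. The walk stops if a required stub or block does not exist.

Let $\mathcal D_j=\{2,\dots,\Delta\}^j$, with $\mathcal D_0=\{\emptyset\}$. For $\mathbf d=(d_0,\dots,d_{j-1})\in\mathcal D_j$ and $d\in[\Delta]$, let $W(\mathbf d,d)$ be the event that $v_0,\dots,v_j$ exist and have types $(\mathbf d,d)$. By Lemma 10(a),
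$$\Pr[W(\mathbf d,d)]\to\mu(d)\prod_{i<j}\mu(d_i)>0.$$

Pass to a subsequence that attains the limit superior in the theorem, and call that value $\phi(\emptyset)$. It is also the limiting mean of $y_{e_0}(H_n)$. By a diagonal argument, we may assume that all the limits
$$\phi(\mathbf d,d)=\lim\mathbb E[y_{e_0}(H_n)\mid W(\mathbf d,d)]$$
exist. Conditioning on the next type gives
$$\phi(\mathbf d)=\sum_{d=1}^\Delta\mu(d)\,\phi(\mathbf d,d)\qquad(\mathbf d\in\mathcal D_j,\ j\ge0).\tag{3}$$
Define $\phi^-(\emptyset)=0$ and, for $j\ge1$, $\phi^-(\mathbf d)=\phi(d_0,\dots,d_{j-2},d_{j-1}-1)$.

**Lemma 11 (Deleting the last user).** *For $\mathbf d\in\mathcal D_j$ and $d\in[\Delta]$,*
$$\lim\mathbb E[y_{e_0}(H_n-v_j)\mid W(\mathbf d,d)]=\phi^-(\mathbf d).$$

*Proof.* For $j=0$, the root is deleted and both sides vanish. For $j\ge1$, explore $e_0,\dots,e_j$ and the other $d-1$ blocks at $v_j$. By Lemma 10(a,b), we may condition on a regular outcome $P$ and replace the structure by $C_n(P)$, at a total error of $o(1)$.

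Delete $v_j$, its $d$ blocks, and all stubs in these blocks. No free stub is affected, so the result has law $C_n(\tilde P)$, where $\tilde P$ is the remaining pattern. Its blocks are $e_0,\dots,e_{j-1}$. By Lemma 10(c), we may discard the users of $\tilde P$ outside these blocks. This includes users who now have type zero.

Among the remaining users of the pattern, only $v_{j-1}$ has lost a stub, and it has lost exactly one. The walk now has types $(d_0,\dots,d_{j-2},d_{j-1}-1)$. The other users in its blocks have, in the limit, independent types with law $\mu$. This is the limiting law of the pattern obtained by exploring $e_0,\dots,e_{j-1}$ conditional on $W(d_0,\dots,d_{j-2},d_{j-1}-1)$. Apply Lemma 10(a,b) to that exploration and use $0\le y_{e_0}\le1$. ∎

Define the mean effect of this deletion, and a weight for each type sequence, by
$$I(\mathbf d,d)=\phi(\mathbf d,d)-\phi^-(\mathbf d),\qquad w(\mathbf d)=\prod_{i<j}(r-1)(d_i-1)\mu(d_i).$$

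**Lemma 12 (Total effect of a deletion).** *For every $d\in[\Delta]$,*
$$\sum_{j\ge0}\ \sum_{\mathbf d\in\mathcal D_j}w(\mathbf d)\,|I(\mathbf d,d)|\le\frac td .$$

*Proof.* Fix $J$. Call a walk *clean* if the exploration of all blocks reachable from its root within $J$ steps is regular. The random walk is clean with probability $1-o(1)$. Among clean walks with at most $J$ steps, the root and the last user determine the walk, including its length.

Fix the stubs and blocks. For a walk ending at $v_j$, put $X=|y_{e_0}(H_n)-y_{e_0}(H_n-v_j)|$. Sum $X$ over all clean walks of at most $J$ steps that end at a user of type $d$. Each pair consisting of an example and such a user occurs at most once, so the sum is at most
$$\sum_{v\text{ of type }d}\|y(H_n)-y(H_n-v)\|_1\le tn_d .$$
A particular walk with types $(\mathbf d,d)$ is chosen with probability $\big[\sigma\prod_{i<j}(r-1)(d_i-1)\big]^{-1}$. Dividing the sum by $\sigma$ and taking expectations gives
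$$\sum_{j\le J}\sum_{\mathbf d\in\mathcal D_j}\Big(\prod_{i<j}(r-1)(d_i-1)\Big)\,\mathbb E\big[X\,\mathbf 1_{W(\mathbf d,d)}\mathbf 1_{\rm clean}\big]\le t\,\mathbb E\frac{n_d}\sigma .$$
Since $X\le1$, dropping $\mathbf 1_{\rm clean}$ changes the left side by $o(1)$. By Jensen's inequality and Lemma 11, $\liminf\mathbb E[X\mid W(\mathbf d,d)]\ge|I(\mathbf d,d)|$. Letting $n\to\infty$ yields
$$\mu(d)\sum_{j\le J}\sum_{\mathbf d\in\mathcal D_j}w(\mathbf d)|I(\mathbf d,d)|\le\frac{t\mu(d)}d .$$
Divide by $\mu(d)$ and let $J\to\infty$. ∎

*Proof of Theorem 1.* Put $g(\mathbf d)=\phi(\mathbf d)-\phi^-(\mathbf d)$. By (3),
$$g(\mathbf d)=\sum_d\mu(d)\,I(\mathbf d,d).\tag{4}$$
For $d\ge2$, we have $I(\mathbf d,d)-I(\mathbf d,d-1)=\phi(\mathbf d,d)-\phi(\mathbf d,d-1)=g(\mathbf d,d)$. Summation by parts in (4) therefore gives
$$g(\mathbf d)=I(\mathbf d,\Delta)-\sum_{d=2}^\Delta Q(d-1)\,g(\mathbf d,d).\tag{5}$$
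Let
$$g_j=\sum_{\mathbf d\in\mathcal D_j}w(\mathbf d)|g(\mathbf d)|,\qquad h_j=\sum_{\mathbf d\in\mathcal D_j}w(\mathbf d)|I(\mathbf d,\Delta)|.$$
Condition (1) says that $w(\mathbf d)Q(d-1)\le w(\mathbf d,d)$. Hence (5) implies $g_j\le h_j+g_{j+1}$.

Lemma 12 gives $\sum_jh_j\le t/\Delta$. Together with (4), it also gives $\sum_jg_j\le\sum_d\mu(d)t/d<\infty$, so $g_j\to0$. Consequently,
$$\phi(\emptyset)=g_0\le\lim_{J\to\infty}\Big(\sum_{j<J}h_j+g_J\Big)\le\frac t\Delta .\qquad∎$$

### B.3 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* **(i)** Put $\beta=\tau-1\in[0,1)$, so that $1/(1-\beta)\le r-1$. It suffices to prove
$$\sum_{i<d}i^{-\beta}\le\frac{(d-1)d^{-\beta}}{1-\beta}.$$
This holds for $d=1$. Adding $d^{-\beta}$ makes the right side $(d-\beta)d^{-\beta}/(1-\beta)$. That is at most $d(d+1)^{-\beta}/(1-\beta)$, because $1-\beta/d\le(1+1/d)^{-\beta}$. Induction completes the proof.

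**(ii)** Fix $D\in[\Delta]$. Call a block *light* if all its owners have type at most $D$. For a light block $e$, let $Z_e$ count the other light blocks sharing a user with it. Order the light blocks randomly and keep each one that precedes all its light neighbors. This is the Caro–Wei argument (Alon & Spencer, 2016), and it gives
$$\nu\ge\sum_{e\text{ light}}\frac1{1+Z_e}.$$
By Lemma 10(a), the root is light with probability $Q(D)^r+o(1)$. Conditional on this event, $\mathbb EZ_{e_0}\le rDQ(D)^{r-1}+o(1)$. Jensen's inequality gives
$$\liminf\frac{\mathbb E\nu}{n}\ge\frac{q^r}{1+rDq^{r-1}}\tag{6}$$
with $q=Q(D)$. The right side increases with $q$, so (6) holds for every $0<q\le Q(D)$.

At $\tau=2-a$, we have $\sum_{d\le D}d^{a-1}\ge D^a$ and $\sum_{d\le\Delta}d^{a-1}\le\Delta^a/a$. Thus $Q(D)\ge a(D/\Delta)^a$. Increasing $\tau$ reweights $\mu_\tau$ by a decreasing function and cannot decrease $Q(D)$.

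Take $z=\Delta^{-1/(1+a(r-1))}$, $D=\lceil z\Delta\rceil$, and $q=az^a$. Since $1\le z\Delta\le\Delta$, we have $D\in[\Delta]$ and $Dq^{r-1}\le2\Delta z^{1+a(r-1)}=2$. Substitution in (6) proves the claim. ∎

*Proof of Theorem 3.* Let $\Delta_0=\lfloor\Delta/k\rfloor$. For $H\in\mathcal H_{r,\Delta_0}$, form $H^{(k)}\in\mathcal H_{r,\Delta}$ by replacing each example with $k$ parallel copies. This operation commutes with user deletion, and $\mathrm{OPT}_{\rm IP}(H^{(k)})\ge k\nu(H)$.

Let $\tilde y_e(H)$ be the average weight that the selector gives to the copies of $e$. Then $\tilde y$ has recourse at most $t/k$ and total weight at least $\alpha\nu(H)$. Apply Theorem 1 and Lemma 2 with maximum degree $\Delta_0$, $\tau=\tau_r$, and $a=1/(r-1)$. The exponent in Lemma 2(ii) is $-r/(2r-2)=\theta-1$, so
$$\frac{t}{k\Delta_0}\ge\frac{\alpha\,\Delta_0^{\theta-1}}{(2r+1)(r-1)^r}.$$
Since $\Delta_0\ge\Delta/(2k)$, the theorem follows with $c_r=[2(2r+1)(r-1)^r]^{-1}$. Theorem 1 allows the selector to depend on $n$, which gives the last assertion. ∎

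## C PROOFS FOR THE STABLE SELECTOR

### C.1 The charges and the damping inequality

Fix an example and omit its index. Write $\bar p=\max_{v\in e}p_v$. The derivative $s_v$ is the probability that $v$ attains the perturbed maximum. Hence
$$\bar p\le m\le\bar p+L,\qquad\sum_vs_v=1,\qquad\omega_v\ge\frac2{r^2},\qquad\sum_v\omega_v\le1 .$$
If $s_w>0$, then $p_w\ge\bar p-L\ge m-2L$.

Let $\Phi$ be the distribution function of $\xi_v$, and let $T_v=[p_v,p_v+L]$. For $v\ne w$,
$$s_w=\frac1L\int_{T_w}\prod_{i\ne w}\Phi(z-p_i)\,dz,\qquad\partial_vs_w=-\frac1{L^2}\int_{T_v\cap T_w}\prod_{i\ne v,w}\Phi(z-p_i)\,dz .$$
Also $\partial_ws_w=-\sum_{v\ne w}\partial_ws_v$. Thus $m$ has symmetric, Lipschitz second derivatives. Conditioning on the other perturbations shows that $\partial_ws_w\le1/L$. Therefore
$$\sum_v|\partial_w\omega_v|\le\sum_v|\partial_ws_v|\le\frac2L.\tag{7}$$
If $s_w=0$, then the nonnegative function $s_w$ is at a minimum. In that case $\partial_ws_v=\partial_vs_w=0$ for all $v$, and both sums in (7) vanish.

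The denominator in (2) lies between $\mathrm e^{m-3L}$ and $2\mathrm e^m$. Hence $r^{-2}\mathrm e^{-\Lambda m}\le\psi_v\le\mathrm e^{3L}\mathrm e^{-\Lambda m}$. Since $\Lambda\le4$ and $r^2\le\mathrm e^L$,
$$u_e/B\le\psi_{e,v}\le Bu_e.\tag{8}$$

*Proof of Lemma 5.* Let $b_v=\mathrm e^{p_v}/(\mathrm e^{p_v}+\mathrm e^{m-3L})\in(0,1)$. Then
$$\mathrm e^{p_v}\psi_v=\mathrm e^{-\gamma m}b_v\omega_v.\tag{9}$$
The logarithmic derivative in $p_w$ of the denominator of $\psi_v$ is $b_v\mathbf 1[v=w]+(1-b_v)s_w$. It follows that
$$\mathrm e^{\gamma m}\mathrm e^{p_v}\partial_w\psi_v=b_v\,\partial_w\omega_v-b_v\omega_v\big((\gamma+1-b_v)s_w+b_v\mathbf 1[v=w]\big).$$
For $b\in[0,1]$ and $\gamma\ge1$, we have $\gamma b^2\le b(\gamma+1-b)\le\gamma$. The difference between the two sides of the lemma, multiplied by $\mathrm e^{\gamma m}$, is therefore at least
$$b_w^2\,\omega_w(1+\gamma s_w)-\gamma s_w(1-\omega_w)-\sum_v|\partial_w\omega_v|.\tag{10}$$
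If $s_w=0$, this equals $b_w^2\omega_w\ge0$.

Suppose that $s_w>0$. Then $1-b_w\le\mathrm e^{m-3L-p_w}\le\mathrm e^{-L}\le1/L$, so $b_w^2\ge1-2/L$. Using $\omega_w(1+\gamma s_w)\le4$ and (7), we see that (10) is at least
$$\omega_w-\gamma s_w(1-2\omega_w)-\frac{10}L.\tag{11}$$
The definition of $\omega_w$ gives $\frac r{r-2}s_w=\frac{r^2\omega_w-2}{(r-2)^2}$. Expanding, we obtain
$$\omega_w-\frac r{r-2}\,s_w(1-2\omega_w)=\frac{2(r\omega_w-1)^2}{(r-2)^2}\ge0 .$$
Multiplying by $1-\zeta$ and adding $\zeta\omega_w$ shows that
$$\omega_w-\gamma s_w(1-2\omega_w)\ge\zeta\omega_w\ge\frac{2\zeta}{r^2}=\frac{10}L .$$
Thus (11) is nonnegative. ∎

### C.2 Solving the level equations

For multiplicities $x\in[0,1]^E$, define
$$F_v(p,x)=K(1-\mathrm e^{-p_v})-\sum_{e\ni v}x_e\psi_{e,v}(p).$$

**Lemma 13 (Existence and response).** *The equation $F(p,x)=0$ has a unique solution, which is continuously differentiable in $x$. It satisfies $p\ge0$ and*
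$$\sum_{e\ni v}x_eu_e\le BK\ \text{ for all }v,\qquad\sum_{e\ni v}x_eu_e\ge rk\ \text{ if }p_v\ge1.\tag{12}$$
*Moreover, for all $p,z\in\mathbb R^V$,*
$$K\|z\|_1\le\sum_v\mathrm e^{p_v}\big|(\partial_pF\,z)_v\big|.\tag{13}$$

*Proof.* Let $M_{vw}=\mathrm e^{p_v}\partial_wF_v$. The first term of $F_w$ contributes exactly $K$ to $M_{ww}$. Summing Lemma 5 over the examples containing $w$, with weights $x_e$, gives $M_{ww}-\sum_{v\ne w}|M_{vw}|\ge K$. Therefore
$$\|Mz\|_1\ge\sum_w\Big(M_{ww}-\sum_{v\ne w}|M_{vw}|\Big)|z_w|\ge K\|z\|_1 .$$
This proves (13) and shows that $\partial_pF$ is always invertible.

At any solution, the charges are nonnegative, so $p\ge0$. The total charge to $v$ is at most $K$, and it is at least $K/2$ if $p_v\ge1$. With (8), this proves (12). In particular,
$$p_v\ge1\quad\Longrightarrow\quad rk\le\deg(v)\,\mathrm e^{-\Lambda p_v}.\tag{14}$$
All solutions thus lie in one compact set. By compactness and the implicit function theorem, their number is finite and locally constant in $x$. At $x=0$, the only solution is $p=0$. Since $[0,1]^E$ is connected, there is exactly one solution for every $x$. The implicit function theorem also gives its differentiability. ∎

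**Remark 2 (Computation).** Fix $r$ and $\zeta$, discard isolated users, and assume $k\le|E|$. Follow the solution along $x=\lambda\mathbf 1$ for $0\le\lambda\le1$. By (14), its coordinates are $O(1+\log|E|)$. Use $\ell_1$ norms. Within distance one of this path, $\|(\partial_pF)^{-1}\|$, $\|\partial_\lambda F\|$, and the Lipschitz constant of $\partial_pF$ are bounded by some $R=\mathrm{poly}(|E|)$ with $R\ge1$. This follows from (13) and the piecewise polynomial formulas in Appendix C.1.

The path has speed at most $R^2$, and a Newton step reduces an error $\eta\le1$ to at most $R^2\eta^2$. Increments of $1/(4R^4)$ in $\lambda$, each followed by one Newton step, therefore keep the error at most $1/(4R^2)$. Further Newton steps at $\lambda=1$ converge quadratically. The weights can thus be computed to $\ell_1$ error $\eta$ in $\mathrm{poly}(|E|,\log(1/\eta))$ arithmetic operations and evaluations of the exponential. This adds at most $2\eta$ to the recourse and loses at most $\eta$ in total weight.

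### C.3 Proof of Theorem 4

Lemma 13 with $x=\mathbf 1$ shows that the algorithm is well defined. Since $p\ge0$, we have $u_e\le y_e\le\mathrm e^4u_e$.

**Retention.** Let $C=\{v:p_v\ge1\}$, and let $E_0$ be the set of examples avoiding $C$. Every example in $E_0$ has weight one. By (14), no user of degree at most $k$ belongs to $C$. Any feasible fractional solution has value at most $|E_0|+k|C|$. On the other hand, (12) gives
$$\sum_{e\notin E_0}y_e\ge\frac1r\sum_{v\in C}\sum_{e\ni v}u_e\ge k|C| .$$
This proves (i).

**Loads.** By (12), every load is at most $\mathrm e^4BK=2\mathrm e^4rB^2k\le B^4k=Ak$. This proves (ii).

**Recourse.** Let $v^*$ be the deleted user and $d$ its degree. Set $x_e=\lambda$ if $v^*\in e$, and $x_e=1$ otherwise. Write $p(\lambda)$ for the solution. At $\lambda=1$, it gives the levels of $H$. At $\lambda=0$, its restriction to the other users gives the levels of $H-v^*$.

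Differentiating $F=0$ in $\lambda$ gives $(\partial_pF\,\dot p)_v=\sum_{e\ni v,v^*}\psi_{e,v}$. By (13) and (9),
$$K\|\dot p\|_1\le\sum_{e\ni v^*}\sum_{v\in e}\mathrm e^{p_v}\psi_{e,v}\le\sum_{e\ni v^*}\mathrm e^{-\gamma m_e}\le\sum_{e\ni v^*}u_e^{1-1/\Lambda}.$$
Inequality (12) at $v^*$ says that $\sum_{e\ni v^*}u_e\le BK/\lambda$. Hölder's inequality now yields
$$K\|\dot p\|_1\le d^{1/\Lambda}(BK/\lambda)^{1-1/\Lambda}.\tag{15}$$

Each weight $y_e$ is Lipschitz in $\lambda$, and $|\dot y_e|\le4\mathrm e^4u_e\sum_{v\in e}|\dot p_v|$ almost everywhere. The surviving examples have $x_e=1$, so (12) gives
$$\sum_{e\not\ni v^*}|\dot y_e|\le4\mathrm e^4BK\|\dot p\|_1 .$$
Insert (15) and use $\int_0^1\lambda^{1/\Lambda-1}d\lambda=\Lambda\le4$. The total movement on surviving examples is at most
$$16\,\mathrm e^4B\,d^{1/\Lambda}(2rB^2k)^{1-1/\Lambda}\le32\,\mathrm e^4rB^3\,k\,(d/k)^{1/\Lambda}.$$
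The deleted examples carry weight at most $2\mathrm e^4rB^2k$. Since $34\,\mathrm e^4r\le B$ and $1/\Lambda\le\theta+\zeta$, the sum of the two bounds proves (iii). ∎

### C.4 Proof of Corollary 6

We include the short rounding argument of Anonymous (2027) for completeness. Sample a tentative set independently with probabilities $y_e/(2rA)$. Fix a priority order on the example names. Keep a tentative example if it is among the first $k$ tentative examples at each of its users. The output obeys the cap.

Condition on $e$ being tentative. By Theorem 4(ii), each of its users has at most $k/(2r)$ other tentative examples in expectation. By Markov's inequality and a union bound, $e$ survives with probability at least $1/2$. Thus $\mathbb E|S|\ge\sum_ey_e/(4rA)$.

Inserting one tentative example displaces at most one example at each of its users. It therefore changes the output in at most $r+1$ places. Under shared uniforms, the expected change in the output is at most $\frac{r+1}{2rA}\|y(H)-y(H-v)\|_1$. Theorem 4(i,iii) completes the proof. ∎

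## D PROOFS FOR PRIVACY AND THE THRESHOLD

*Proof of Theorem 7.* **(i)** Fix $H$, a user $v$, the contents, and an output event. For $z\in[0,1]^E$, let $f(z)$ be the probability of the event when examples are sampled independently with probabilities $z$.

The function $f$ is multilinear. Let $f^0$ and $f^1$ be its values with $z_e$ replaced by $0$ and $1$. Example-level privacy gives $\max\{f^0,f^1\}\le\mathrm e^{\varepsilon_0}\min\{f^0,f^1\}+\delta_0$. Since $f(z)\ge\min\{f^0,f^1\}$,
$$|\partial_ef(z)|=|f^1-f^0|\le(\mathrm e^{\varepsilon_0}-1)f(z)+\delta_0 .$$
Traverse the segment between $y(H)$ and $y(H-v)$ in unit time, in either direction. Along it, $\dot f\le\varepsilon f+t\delta_0$. Grönwall's inequality bounds the final value by $\mathrm e^\varepsilon$ times the initial value, plus $t\,\mathrm e^\varepsilon\delta_0$.

**(ii)** Fix $H$ and $v$. Identify two content values with $+1$ and $-1$, and all others with $0$. Give $e$ the content $+1$ if $y_e(H)\ge y_e(H-v)$, and $-1$ otherwise. Let $q(S)$ be the sum of the selected contents. Then
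$$\mathbb E\,q(S(H))-\mathbb E\,q(S(H-v))=\|y(H)-y(H-v)\|_1 .$$
The learner that outputs $q(S)+\mathrm{Lap}(1/\varepsilon_0)$ is $(\varepsilon_0,0)$-example-DP. Its output is at least $|E|$ with probability $\frac12\mathrm e^{-\varepsilon_0|E|}\,\mathbb E\,\mathrm e^{\varepsilon_0q(S)}$. Hence
$$\varepsilon(\varepsilon_0)\ge\log\mathbb E\,\mathrm e^{\varepsilon_0q(S(H))}-\log\mathbb E\,\mathrm e^{\varepsilon_0q(S(H-v))}.$$
Divide by $\varepsilon_0$ and let $\varepsilon_0\downarrow0$. The right side tends to $\|y(H)-y(H-v)\|_1$. ∎

*Proof of Theorem 8.* By Theorem 7(ii), a selector's privacy factor is at least its recourse. Independent sampling with the same weights has the same retention. By Theorem 7(i), its privacy factor is at most that recourse. The two infima therefore agree.

The lower bound is Theorem 3. For the upper bound, apply Theorem 4 with $\zeta=\min\{2/r,\,(1+\log(\Delta/k))^{-1/2}\}$. Then $A(\Delta/k)^\zeta=\exp\big(O_r(1+\sqrt{\log(\Delta/k)})\big)$. ∎

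*Proof of Theorem 9.* Part (i) follows from Theorem 7(ii), Lemma 2(i), and Theorem 1.

For (ii), choose $0<a<1/(r-1)$ with $\tau\ge2-a$. The function $ar/(1+a(r-1))$ is strictly increasing in $a$ and equals $1-\theta$ at $a=1/(r-1)$. Hence
$$c=\frac12\Big(1-\theta-\frac{ar}{1+a(r-1)}\Big)>0 .$$
Run Algorithm 1 with $k=1$ and $\zeta=\min\{c,2/r\}$. By Theorems 4 and 7, its privacy factor is at most $A\Delta^{\theta+c}$, and it retains at least $\nu(H)$ examples in expectation. Lemma 2(ii) gives
$$\liminf_n\mathrm{gain}_n\ge\frac{a^r}{(2r+1)A}\,\Delta^{c}.\qquad∎$$
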